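\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\SO}{\mathrm{SO}}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\scal}{scal}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

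\title{Volume Growth of Generalized Sasaki Metrics over Closed Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the large-scale geometry of the generalized Sasaki metric on
the $k$th-order tangent bundle of a closed connected Riemannian
$n$-manifold, for every $k\ge2$. The volume of a ball of radius $r$ is
asymptotic to a positive multiple of $r^Q$, where $Q=k^2(n-n_0)+kn_0$ and
$n_0$ is the dimension of the local Euclidean de Rham factor. The asymptotic
cone is a sub-Finsler space divided by the closure of the holonomy group.
For a locally irreducible base with nonzero total scalar curvature, the
leading coefficient obeys a sharp lower bound, attained exactly by locally
symmetric metrics. For a rigid body, the dependence of this coefficient on
the inertia tensor is found in closed form.
\end{abstract}

\section{Introduction}

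A metric on a state space decides which states can be reached at a given
cost, and the simplest measure of that set is the volume of a ball. For the
Sasaki metric \cite{Sasaki} on the tangent bundle of a closed $n$-manifold
$M$, large balls carry little information. The distance from a vector to the
zero section is its norm, so their volume is of order $r^n$ whatever the
curvature. Sol\'orzano \cite{Solorzano} showed that the rescaled metrics
converge to $\R^n/H$, where $H$ is the closure of the holonomy group.

Motivated by actuator dynamics, Camarinha and Goodman \cite{CG1} prolonged
the Sasaki metric to the second-order tangent bundle $T^{(2)}M$. A curve of
$2$-jets with position $q$, velocity $v$ and covariant acceleration $2y$ has
squared speed
\[
|\dot q|^2+|\nabla_{\dot q}v|^2
+\big|\nabla_{\dot q}y+\tfrac12\cR(v,\dot q)v\big|^2 .
\]
They extended the construction to every order in \cite{CG2}. Both papers
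study connections and geodesic equations. The curvature term also raises a
global question. Carrying a velocity of size $r$ along a path of length $r$
could build up an acceleration of size $r^3$. On a closed manifold, however,
such a path must wind around, and the contributions of the curvature could
cancel. How fast, then, do balls in $T^{(k)}M$ grow, and what does their
growth say about $M$?

We answer this for every closed connected $M$ and every $k\ge2$. We prove
that
\[
\vol B(o,r)\sim\cV_k\,r^Q,\qquad Q=k^2(n-n_0)+kn_0,
\]
where $0<\cV_k<\infty$ and $n_0$ is the dimension of the Euclidean de Rham
factor of the universal cover (Theorem~\ref{thm:volume}). In particular, the
exponent is $2k$ for a flat two-torus and $2k^2$ for every other closed
surface. We also identify the asymptotic cone (Theorem~\ref{thm:cone}).
If $M$ is locally irreducible, with holonomy algebra $\h$ and mean scalar
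curvature $\kappa\ne0$, we prove for the unweighted metric that
\[
\cV_k\ge c(k,\h)\,\vol(M)\,|\kappa|^{nk(k-1)/2},
\]
with equality if and only if $M$ is locally symmetric
(Theorem~\ref{thm:sharp}). Here $c(k,\h)$ is the volume of a model
sub-Riemannian ball, which we do not evaluate. As applications, we classify
the weighted metrics of \cite{CG1} over a fixed closed base up to isometry,
and we compute how $\cV_k$ depends on the inertia tensor of a rigid body.

These statements are modeled on the theorems of Pansu \cite{Pansu} and Burago
\cite{Burago} on nilpotent and periodic metrics, and on the asymptotic volume
inequality of Burago and Ivanov for tori \cite{BI}. No cocompact group is
available in our setting. Instead, the parallel frame acts as a fast
variable, which we average as in singularly perturbed control theory
\cite{Gaitsgory}. This produces a stable norm for the curvature tensor. The
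equations of a Ricci soliton then control both its nondegeneracy and the
case of equality.

\section{Connection Maps and Curvature Averages}

\subsection{The Metric in a Parallel Frame}

Throughout, $M$ is a closed connected Riemannian manifold of dimension
$n\ge2$, with Levi--Civita connection $\nabla$ and curvature
$\cR(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$, and $k\ge2$. The bundle
$T^{(k)}M$ consists of the $k$-jets at $t=0$ of curves $c(t)$ in $M$. We
identify it with $TM^{\oplus k}$ through
\[
x_j=\tfrac1{j!}\nabla_t^{j-1}\dot c(0),\qquad 1\le j\le k .
\]
A tangent vector $X$ to $T^{(k)}M$ is the velocity at $s=0$ of the jets of
some family $\gamma(s,\cdot)$. The base projection and the connection maps
are
\[
K_j(X)=\tfrac1{j!}\nabla_t^j\partial_s\gamma\big|_{(0,0)},
\qquad 0\le j\le k .
\]
The generalized Sasaki metric with weights
$\varepsilon_1,\dots,\varepsilon_k>0$ is (cf.\ \cite{CG1,CG2})
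\begin{equation}\label{eq:metric}
|K_0(X)|^2+\sum_{j=1}^k\varepsilon_j^{-2}|K_j(X)|^2 .
\end{equation}
It is \emph{unweighted} if all $\varepsilon_j=1$. Its distance function is
denoted by $\dist$.

\begin{lemma}\label{lem:kin}
Let $\Gamma(s)=(q,x_1,\dots,x_k)$ be a curve in $T^{(k)}M$ and put
$Y_j=K_j(\dot\Gamma)$, so that $Y_0=\dot q$. Then
\begin{equation}\label{eq:kin}
\nabla_sx_j=Y_j+\sum_{i=1}^{j-1}\frac{j-i}{j}\,
\cR(\dot q,x_i)x_{j-i}+\Theta_j .
\end{equation}
Here $\Theta_j$ is a universal linear combination of terms in which
$\nabla^p\cR$ is applied to one $Y_l$ and to $x_{i_1},\dots,x_{i_{p+2}}$,
with
\[
l+i_1+\dots+i_{p+2}=j,\qquad l+p\ge1 .
\]
\end{lemma}

\begin{IEEEproof}
Write $\gamma_s,\gamma_t$ for the partial derivatives. Commuting $\nabla_s$
past each $\nabla_t$ gives
\[
\nabla_s\nabla_t^{j-1}\gamma_t=\nabla_t^j\gamma_s+\sum_{m=0}^{j-2}
\nabla_t^m\big(\cR(\gamma_s,\gamma_t)\nabla_t^{j-2-m}\gamma_t\big).
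\]
Expand by the Leibniz rule and divide by $j!$. The terms in which $\cR$ or
$\gamma_s$ is differentiated form $\Theta_j$. Among the others, the
coefficient of $\cR(\dot q,x_i)x_{j-i}$ is
\[
\frac{i!\,(j-i)!}{j!}\sum_{m=0}^{j-2}\binom m{i-1}=\frac{j-i}j .
\]
\end{IEEEproof}

The system \eqref{eq:kin} is triangular: apart from $Y_j$, its right side
involves only $x_i$ and $Y_i$ with $i<j$. Hence a Lipschitz base curve and
bounded measurable fields $Y_1,\dots,Y_k$ along it determine $\Gamma$ on the
whole interval from any initial value. For the same reason, the Riemannian
measure of \eqref{eq:metric} is
\begin{equation}\label{eq:measure}
(\varepsilon_1\cdots\varepsilon_k)^{-n}\,d\!\vol_M\,dx_1\cdots dx_k .
\end{equation}

Fix an orthonormal frame $u_0:\R^n\to T_{q_0}M$. Let $\h\subset\so(n)$ be the
holonomy algebra and $H\subset\mathrm O(n)$ the closure of the holonomy group
in this frame. The parallel translates of the frames $u_0h$, $h\in H$, form a
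compact principal $H$-bundle $P$. A Lipschitz curve in $P$ is
\emph{horizontal} if it is a parallel frame along its projection. A tensor
field $S$ read in the frame $u$ is written $S_u$.

Let $\mu$ be the probability measure on $P$ induced by the Riemannian and
Haar measures. For $\xi\in\R^n$, let $B_\xi$ be the horizontal vector field
on $P$ that projects to $u\xi$ at $u$. These fields preserve $\mu$, and
$B_\xi S_u=(\nabla_{u\xi}S)_u$.

Let $E\subset\R^n$ be the subspace annihilated by $\h$, and put $N=E^\perp$
and $n_0=\dim E$. Both subspaces are $H$-invariant, and $E$ corresponds to
the local Euclidean de Rham factor. All the tensors $(\nabla^p\cR)_u$ take
values in $N$. Every jet has the form $ux=(ux_1,\dots,ux_k)$ with $u\in P$
and $x\in\X:=(\R^n)^k$, and $(uh)x=u(hx)$ for $h\in H$.

\subsection{The Stable Curvature Body}

Let $\cP$ be the space of linear maps $A:\R^n\to\h$ satisfying
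\begin{equation}\label{eq:cyclic}
\langle A(a)b,c\rangle+\langle A(b)c,a\rangle+\langle A(c)a,b\rangle=0 .
\end{equation}
These are the weak curvature tensors of \cite{Leistner}. The group $H$ acts
on $\cP$, and $\cR_u(\xi,\cdot)\in\cP$ by the first Bianchi identity. By
\eqref{eq:cyclic}, $A(a)=0$ for $a\in E$. Moreover, if $U\subset\R^n$ is
$\h$-invariant, then
\begin{equation}\label{eq:polar}
A(v)v\perp U\ \ \forall v\quad\Longrightarrow\quad A(a)|_U=0\ \ \forall a .
\end{equation}
Indeed, for $c\in U$ the number $\langle A(a)b,c\rangle$ is then skew in
$a,b$. It depends only on the $U$-component of $b$, and hence only on that
of $a$. On $U$ it is totally skew, so it vanishes by \eqref{eq:cyclic}.

For a horizontal curve $u$ over $q$, let $L(u)$ be the length of $q$ and put
\[
I(u)=\int\cR_u(u^{-1}\dot q,\cdot)\,ds\in\cP .
\]
Then $|I(u)|\le C L(u)$ with $C$ depending only on $M$, and
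$I(uh)=h^{-1}\cdot I(u)$. We define the \emph{stable curvature body}
$\cC\subset\cP$ as the set of limits of sequences $I(u^\nu)/T_\nu$ with
$L(u^\nu)\le T_\nu$ and $T_\nu\to\infty$. It is the analogue of the stable
unit ball in \cite{Burago}. For a linear form $\ell$ on $\cP$, put
$\|\ell\|_*=\sup_{\cC}\ell$.

\begin{lemma}\label{lem:body}
The set $\cC$ is compact, convex, symmetric and $H$-invariant. For each
$\eta>0$ the following hold.
\begin{enumerate}
\item[(a)] There is $L_\eta$ such that, for all $u,u'\in P$, a horizontal
curve of length at most $L_\eta$ joins $u$ to some $u'h$ with $|h-1|\le\eta$.
\item[(b)] If $A\in\cC$ and $T$ is large enough, then every point of $P$ is
the start of a horizontal curve $u$ with $L(u)\le T$ and
$|I(u)/T-A|\le\eta$.
\item[(c)] For each $\ell$ there is $C_{\ell,\eta}$ such that every
horizontal curve satisfies
\[
\ell(I(u))\le(\|\ell\|_*+\eta)L(u)+C_{\ell,\eta}.
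\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For (a), choose finitely many loops at $q_0$ whose holonomies are
$\eta$-dense in $H$. Follow a shortest geodesic to $q_0$, a suitable loop,
and a shortest geodesic to the base point of $u'$.

For (b), choose $T_0\ge L_\eta/\eta$ and a horizontal curve $\tilde u$ with
$L(\tilde u)\le T_0$ and $|I(\tilde u)/T_0-A|\le\eta$. From any frame, use
(a) to reach the start of a translate $\tilde uh$ with $|h-1|\le\eta$, and
follow that translate. This round has length at most $(1+\eta)T_0$ and
contributes $T_0(A+O(\eta))$ to $I$. Performing
$\lfloor T/((1+\eta)T_0)\rfloor$ rounds proves (b) with error $O(\eta)$,
which suffices.

Convexity follows from (b) by concatenation, and symmetry by reversing
curves. Compactness and invariance follow from the definition. If (c) failed,
there would be curves with $L\to\infty$ for which $I/L$ converges to a point
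of $\cC$ where $\ell\ge\|\ell\|_*+\eta$, a contradiction.
\end{IEEEproof}

To bound $\cC$ from below, regard $\cR$ as the one-form
$X\mapsto\cR(X,\cdot)$ with values in the bundle $P\times_H\cP$. The section
$\nabla^*\cR$ is $L^2$-orthogonal to all parallel sections, so the elliptic
equation $\nabla^*\nabla S=\nabla^*\cR$ has a smooth solution. Thus
\begin{equation}\label{eq:hodge}
\cR=\nabla S+D,\qquad\nabla^*D=0,
\end{equation}
and $D=\cR$ if $\nabla^*\cR=0$. We also introduce the averaged curvature
tensor
\[
\bar\cR=\int_P\cR_u\,d\mu=\int_PD_u\,d\mu .
\]
The two integrals agree because the fields $B_\xi$ preserve $\mu$. Since
$\bar\cR$ is $H$-invariant, it defines a parallel tensor field on $M$.

The next lemma adapts the comparison between Ma\~n\'e's critical value of a
one-form and the $L^2$ norm of its coclosed part; see \cite{Paternain}. We
view $D_u$ and $\bar\cR$ as maps $\R^n\to\cP$, and identify their
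compositions with $\ell$ with vectors in $\R^n$.

\begin{lemma}\label{lem:L2}
Every linear form $\ell$ on $\cP$ satisfies
\begin{align*}
\|\ell\|_*^2&\ge\int_P|\ell\circ D_u|^2d\mu\\
&=|\ell\circ\bar\cR|^2+\int_P|\ell\circ(D_u-\bar\cR)|^2d\mu .
\end{align*}
\end{lemma}

\begin{IEEEproof}
Put $\zeta(u)=\ell\circ D_u$. The vector field $\sum_i\zeta_iB_{e_i}$ has
divergence $\sum_iB_{e_i}\zeta_i=-\ell((\nabla^*D)_u)=0$, so its flow
preserves $\mu$. By \eqref{eq:hodge}, an orbit segment of duration $T$ has
\[
\ell(I)=\int_0^T|\zeta|^2ds+O(1),\qquad L=\int_0^T|\zeta|\,ds .
\]
Insert this in Lemma~\ref{lem:body}(c), integrate over the initial point and
divide by $T$. Letting $T\to\infty$ and then $\eta\to0$ gives
\[
\|\zeta\|_{L^2}^2\le\|\ell\|_*\|\zeta\|_{L^1}\le\|\ell\|_*\|\zeta\|_{L^2}.
\]
The equality in the statement holds because $\zeta$ has mean
$\ell\circ\bar\cR$.
\end{IEEEproof}

We recall two standard identities for Ricci solitons \cite{Ham95,PW}, in a
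form that applies to a local factor. An $H$-invariant subspace $U$ defines a
parallel distribution, with orthogonal projection $\pi_U$. The tensor
$\cR^U(X,Y)=\cR(X,Y)\pi_U$ is locally the curvature of a factor of a
Riemannian product. Let $\Ric^U$ and $\scal^U$ be its traces, and suppose
that
\begin{equation}\label{eq:soliton}
\Ric^U=\lambda\pi_U+\nabla V
\end{equation}
for a constant $\lambda$ and a vector field $V$ tangent to the distribution.
Taking the divergence in the first slot, the second Bianchi identity gives
\begin{align*}
&\langle(\dv\cR^U)(X)Y,Z\rangle\\
&\qquad=\langle(\nabla_Z\Ric^U)Y-(\nabla_Y\Ric^U)Z,X\rangle\\
&\qquad=\langle\cR^U(Z,Y)V,X\rangle .
\end{align*}
This identity and its trace read
\begin{equation}\label{eq:solid}
\begin{split}
\dv\cR^U&=-\cR^U(V,\cdot),\\
\grad\scal^U&=2\dv\Ric^U=-2\Ric^UV .
\end{split}
\end{equation}
We can now exclude cancellation in every non-Euclidean direction.

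\begin{theorem}\label{thm:span}
For closed $M$, the vectors $A(v)v$ with $A\in\cC$ and $v\in\R^n$ span $N$.
\end{theorem}

\begin{IEEEproof}
These vectors lie in $N$. The orthogonal complement $U$ of their span is
$H$-invariant, and we must show that $U\subset E$.

For $b\in U$, the form $\ell(A)=\langle A(v)v,b\rangle$ has $\|\ell\|_*=0$.
By Lemma~\ref{lem:L2} it vanishes on all values of $D$. Then
\eqref{eq:polar} and \eqref{eq:hodge} give $\cR^U=\nabla S^U$, where
$S^U(Y)=S(Y)\pi_U$. Taking a trace yields \eqref{eq:soliton} with $\lambda=0$
and $V=\sum_iS^U(e_i)e_i$. The divergence of the second line of
\eqref{eq:solid} is
\[
\Delta\scal^U=-\langle\grad\scal^U,V\rangle-2|\Ric^U|^2 .
\]
At a minimum of $\scal^U$ this forces $\Ric^U=0$, so the minimum value is
zero. On the other hand, $\int\scal^U=\int\dv V=0$. Hence $\scal^U=0$, and
the same equation gives $\Ric^U=0$ everywhere.

The Bianchi identity now gives $\nabla^*\cR^U=0$, so
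\[
\int_M|\cR^U|^2=\int_M\langle S^U,\nabla^*\cR^U\rangle=0 .
\]
By the Ambrose--Singer theorem, $\h$ annihilates $U$.
\end{IEEEproof}

\section{The Geometry at Infinity}

\subsection{The Limit System}

Write $x_j=x_j^E+x_j^N$, and define dilations of $\X$ by
\[
(\delta_rx)_j=r\,x_j^E+r^{2j-1}x_j^N .
\]
They commute with $H$, and $\det\delta_r=r^Q$ with
\begin{equation}\label{eq:Q}
Q=k^2(n-n_0)+kn_0 .
\end{equation}
Let $\W=\{w\in\X:w_j\in E\text{ for }j\ge2\}$, with the norm
$|w|_\varepsilon^2=\sum_j\varepsilon_j^{-2}|w_j|^2$. For $A\in\cP$, define a
vector field on $\X$ by
\[
Z_A(x)_j=\sum_{i=1}^{j-1}\frac{j-i}j\,A(x_i)x_{j-i}.
\]

Let $\cK\subset\cP$ be a compact, convex, symmetric set such that the vectors
$A(v)v$, $A\in\cK$, span $N$. Let $\|\cdot\|$ be the norm on
$\operatorname{span}\cK$ with unit ball $\cK$. Consider the control system
\begin{equation}\label{eq:limit}
\dot x=w+Z_A(x),\qquad|w|_\varepsilon^2+\|A\|^2\le1,
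\end{equation}
with measurable controls $w\in\W$ and $A\in\operatorname{span}\cK$. Let
$d_\cK(x,x')$ be the infimum of the times in which $x$ can be steered to
$x'$, and put
\[
\cB(\cK)=\{x\in\X:d_\cK(0,x)\le1\}.
\]
The system is triangular and reversible. If $x(s)$ is a trajectory, so is
$\delta_rx(s/r)$. Therefore
\begin{equation}\label{eq:homog}
d_\cK(\delta_rx,\delta_rx')=r\,d_\cK(x,x').
\end{equation}

The paths in $M$ that realize a control $A$ need not depend continuously on
$A$. We will therefore correct endpoints by varying $w$ alone. Call a
\emph{word} a finite composition of flows of constant controls in
\eqref{eq:limit}; its \emph{duration} is the total time. Let $T_w$ denote
translation by $w$.

\begin{lemma}\label{lem:correct}
For $x\in\X$ and $\eta>0$, there are words $g_1,\dots,g_{kn}$ of total
duration at most $\eta$ and vectors $w^1,\dots,w^{kn}\in\W$ with the following
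property. If $\Psi_\tau$ is the composition of the maps
$g_i^{-1}\circ T_{\tau_iw^i}\circ g_i$, then $\tau\mapsto\Psi_\tau(x)$ has
invertible differential at $0\in\R^{kn}$.
\end{lemma}

\begin{IEEEproof}
The partial derivatives at $0$ are the pullbacks $(g_i^*w^i)(x)$. It thus
suffices to show that the vectors $(g^*w)(x)$ span $\X$, as $w$ ranges over
$\W$ and $g$ over the words of duration at most $\eta/(kn)$. Differentiating
with respect to the times in $g$ shows that their span contains the value at
$x$ of every bracket
\[
[X_1,[X_2,\dots,[X_m,w]\dots]],\qquad m\ge0,
\]
where each $X_i$ is a constant field in $\W$ or a field $Z_A$ with $A\in\cK$.
Let $\mathfrak l$ be the span of these brackets.

Write $v^{(j)}$ for the constant field equal to $v$ in slot $j$ and zero
elsewhere. All $v^{(1)}$ lie in $\W\subset\mathfrak l$. For $j<k$,
differentiating $Z_A$ twice gives
\[
[v^{(1)},[Z_A,v^{(j)}]]=-(A(v)v)^{(j+1)} .
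\]
The vectors $A(v)v$ span $N$, and $b^{(j+1)}\in\W$ for $b\in E$. By induction
on $j$, the space $\mathfrak l$ contains all constant fields.
\end{IEEEproof}

Since $\Psi_0$ is the identity, every point near $x$ can be reached from $x$
in time $3\eta$. Thus $d_\cK$ is finite and continuous. By triangularity,
trajectories from a bounded set have bounded Euclidean speed on bounded time
intervals. Hence $d_\cK$ is a metric whose closed balls are compact. By
\eqref{eq:homog}, $\cB(\cK)$ is the closure of the open set
$\{d_\cK(0,\cdot)<1\}$, and the sphere $\{d_\cK(0,\cdot)=1\}$ has measure
zero.

Theorem~\ref{thm:span} allows us to take $\cK=\cC$, which we do for the rest
of this section. The group $H$ acts by isometries of the sub-Finsler metric
$d_\cC$.

\subsection{The Asymptotic Cone}

Let $r\ge1$, and let $\Gamma:[0,T]\to T^{(k)}M$ be a Lipschitz curve of speed
at most $r$. Write $\Gamma=u\,\delta_rx$ with $u$ horizontal. Reading the
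fields $Y_j$ in the frame $u$, put
\begin{equation}\label{eq:controls}
w=\tfrac1r(Y_1,Y_2^E,\dots,Y_k^E),\qquad A=\tfrac1r\cR_u(Y_0,\cdot).
\end{equation}
These functions are bounded independently of $r$, and \eqref{eq:kin} becomes
\begin{equation}\label{eq:rescaled}
\begin{gathered}
\dot x=w+Z_A(x)+e,\\
|e_j|\le Cr^{-1}\Big(1+\sum_{i<j}|x_i|\Big)^j .
\end{gathered}
\end{equation}
Indeed, a term of $\Theta_j$ lies in $N$ and is of order
\[
r\cdot r^{2(j-l)-(p+2)}=r^{2j-1}\,r^{-2l-p},
\]
where $2l+p\ge1$. The only other error is $r^{1-2j}Y_j^N=O(r^{-2})$ for
$j\ge2$.

\begin{lemma}\label{lem:average}
The curve $x$ is bounded in terms of $T$ and $|x(0)|$, uniformly in $r$.
Given a sequence of such curves with $r_\nu\to\infty$, suppose that
$x^\nu(0)$ converges and that $(w^\nu,A^\nu)\to(w,A)$ weakly-$*$ in
$L^\infty$. Then $x^\nu$ converges uniformly to a solution of
$\dot x=w+Z_A(x)$.
\end{lemma}

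\begin{IEEEproof}
Use induction on $j$ in \eqref{eq:rescaled}. Bounds on the components of
index less than $j$ give a bound on $\dot x_j$. If those components converge
uniformly, then $\dot x_j^\nu$ converges weakly-$*$ to $w_j+Z_A(x)_j$,
because $Z_A$ is linear in $A$. Integration gives uniform convergence of
$x_j^\nu$.
\end{IEEEproof}

\begin{theorem}\label{thm:cone}
Let $M$ be closed and connected. As $r\to\infty$,
\[
\frac1r\dist(u\,\delta_rx,\;u'\delta_rx')\longrightarrow
\min_{h\in H}d_\cC(x,hx'),
\]
uniformly for $u,u'\in P$ and for $x,x'$ in compact subsets of $\X$.
Consequently, for any fixed base point, $(T^{(k)}M,r^{-1}\dist)$ converges in
the pointed Gromov--Hausdorff sense to $(\X,d_\cC)/H$, based at $0$.
\end{theorem}

\begin{IEEEproof}
Take sequences $r_\nu\to\infty$, $z_\nu\to x$, $z'_\nu\to x'$ and
$u_\nu,u'_\nu\in P$. Put $p_\nu=u_\nu\delta_{r_\nu}z_\nu$ and
$p'_\nu=u'_\nu\delta_{r_\nu}z'_\nu$. We must show that
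$d_\nu=\dist(p_\nu,p'_\nu)/r_\nu$ has the stated limit.

\emph{Lower bound.} Let $T>\liminf d_\nu$. Along a subsequence, join $p_\nu$
to $p'_\nu$ on $[0,T]$ with speed at most $r_\nu$, and lift the base curve
$q^\nu$ horizontally from $u_\nu$. Put $\sigma^\nu=|\dot q^\nu|/r_\nu$.
Passing to a further subsequence, $(w^\nu,A^\nu,\sigma^\nu)$ has a weak-$*$
limit $(w,A,\sigma)$, and $|w|_\varepsilon^2+\sigma^2\le1$ by convexity.
Lemma~\ref{lem:body}(c), divided by $r_\nu$, gives in the limit
\[
\int_a^b\ell(A)\,ds\le\|\ell\|_*\int_a^b\sigma\,ds
\]
for every $\ell$ and every subinterval $[a,b]$. Hence $A(s)\in\sigma(s)\cC$
almost everywhere, so $(w,A)$ is admissible in \eqref{eq:limit}. The
endpoints are $x^\nu(T)=h_\nu z'_\nu$ with $h_\nu\in H$, and we may assume
$h_\nu\to h$. Lemma~\ref{lem:average} gives $d_\cC(x,hx')\le T$.

\emph{Upper bound.} Since $u'_\nu,z'_\nu$ may be replaced by
$u'_\nu h^{-1},hz'_\nu$, it suffices to prove
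$\limsup d_\nu\le d_\cC(x,x')$. Fix $\eta>0$ and take $\Psi$ from
Lemma~\ref{lem:correct} at $x'$. Choose a closed ball $\mathcal D$ about
$0\in\R^{kn}$ on which $\tau\mapsto\Psi_\tau(x')$ is an embedding and
$|\tau_iw^i|_\varepsilon\le\eta/(kn)$. By homotopy invariance of the Brouwer
degree, there is $\beta>0$ with the following property: every continuous map
$\mathcal D\to\X$ that is uniformly $\beta$-close to this embedding covers
the Euclidean $\beta$-ball about $x'$.

Steer $x$ to $x'$ in time $d_\cC(x,x')+\eta$, and average the control over a
fine partition. The result is a piecewise constant admissible control. For a
fine enough partition, its endpoint $z$ satisfies
\[
|\Psi_\tau(z)-\Psi_\tau(x')|\le\beta/2\quad\text{on }\mathcal D .
\]
Continue with the controls that produce $\Psi_\tau$, performing each
translation $T_{\tau_iw^i}$ in time $\eta/(kn)$. Finish with the zero control
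for time $\eta$. We obtain piecewise constant admissible controls
$(w^\tau,A)$ that steer $x$ to $\Psi_\tau(z)$ in a fixed time
$T\le d_\cC(x,x')+5\eta$. Here $w^\tau$ is affine in $\tau$, and $A$ does not
depend on $\tau$.

Next we realize $A$ by a horizontal curve starting at $u_\nu$. Divide the
intervals of constancy in $[0,T-\eta]$ into pieces of duration
$\theta\asymp r_\nu^{-1/2}$. On a piece where $A=0$, stay at rest. On any
other piece, apply Lemma~\ref{lem:body}(b) to $A/\|A\|$ with length bound
$r_\nu\theta\|A\|$, and traverse the resulting curve at constant speed. This
speed is at most $r_\nu\|A\|$. On $[T-\eta,T]$, use Lemma~\ref{lem:body}(a)
to reach a frame $u'_\nu h_\nu$ at speed $o(r_\nu)$, with $h_\nu\to1$. Since
$A$ takes finitely many values, the mean of $A^\nu-A$ on each piece tends to
zero uniformly. Hence $A^\nu\to A$ weakly-$*$.

Along this curve, solve \eqref{eq:kin} from $p_\nu$ with
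$Y_j=r_\nu w^\tau_j$ for $j\ge1$. For large $\nu$ the solution has speed at
most $r_\nu$. Its endpoint is $u'_\nu h_\nu\delta_{r_\nu}\Phi_\nu(\tau)$,
where $\Phi_\nu:\mathcal D\to\X$ is continuous. Lemma~\ref{lem:average},
applied along convergent sequences $\tau_\nu$, shows that
$\Phi_\nu(\tau)\to\Psi_\tau(z)$ uniformly. For large $\nu$ there is therefore
a $\tau$ with $\Phi_\nu(\tau)=h_\nu^{-1}z'_\nu$. The corresponding curve ends
exactly at $p'_\nu$, so $d_\nu\le T$. Letting $\eta\to0$ proves the upper
bound.

Finally, consider the surjection $ux\mapsto H\delta_{1/r}x$ onto $\X/H$. By
Lemma~\ref{lem:average}, it sends the ball of radius $Tr$ about the base
point into a compact set independent of $r$. We have shown that its
distortion tends to zero over compact sets. This gives Gromov--Hausdorff
convergence.
\end{IEEEproof}

\subsection{Volume Growth}

\begin{theorem}\label{thm:volume}
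Let $M$ be closed and connected, and let $Q$ be given by \eqref{eq:Q}. For
every $o\in T^{(k)}M$, the limit
\[
\cV_k^\varepsilon=\lim_{r\to\infty}\frac{\vol B(o,r)}{r^Q}
=\frac{\vol(M)\Leb(\cB(\cC))}{(\varepsilon_1\cdots\varepsilon_k)^n}
\]
exists, and it is positive and finite. If $\cV_k$ denotes its value for the
unweighted metric, then
\begin{equation}\label{eq:weights}
\cV_k^\varepsilon=\cV_k\prod_{j=2}^k
\big(\varepsilon_1^j/\varepsilon_j\big)^{n-n_0}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Put $\cB_{r,u}=\{x:\dist(o,u\,\delta_rx)<r\}$. By \eqref{eq:measure},
\[
\frac{\vol B(o,r)}{r^Q}=\frac{\vol(M)}{(\varepsilon_1\cdots\varepsilon_k)^n}
\int_P\Leb(\cB_{r,u})\,d\mu .
\]
The sets $\cB_{r,u}$, $r\ge1$, are uniformly bounded by
Lemma~\ref{lem:average}. By Theorem~\ref{thm:cone}, their indicator functions
converge to that of $\cB(\cC)$ away from the unit sphere, which is a null
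set. Dominated convergence gives the limit. It is positive and finite because
$\cB(\cC)$ is compact with nonempty interior.

The linear map $x_j\mapsto\varepsilon_jx_j^E+\varepsilon_1^jx_j^N$ preserves
each field $Z_A$. It also carries the unweighted unit ball of $\W$ to the
weighted one. It therefore does the same for $\cB(\cC)$, and its determinant
gives \eqref{eq:weights}.
\end{IEEEproof}

\begin{corollary}\label{cor:weights}
Let $M$ be closed, connected and not flat. Two weighted metrics
\eqref{eq:metric} on $T^{(2)}M$ are isometric if and only if they have the
same ratio $\varepsilon_1^2/\varepsilon_2$.
\end{corollary}

\begin{IEEEproof}
The number $\cV_2^\varepsilon$ is an isometry invariant and $n_0<n$, so
\eqref{eq:weights} gives necessity. Conversely, the reparametrization
$c(t)\mapsto c(at)$ multiplies $K_j$ by $a^j$. It is thus an isometry between
the metrics with weights $(\varepsilon_1,\varepsilon_2)$ and
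$(a\varepsilon_1,a^2\varepsilon_2)$.
\end{IEEEproof}

\begin{remark}
It is stated in \cite{CG1} that the weights do not affect the isometry class.
This is true over a flat base, where $x_1$ and $x_2$ can be rescaled
separately. Corollary~\ref{cor:weights} shows that one parameter remains over
every other closed base.
\end{remark}

\section{A Sharp Volume Inequality}

From now on the metric is unweighted and $M$ is locally irreducible, meaning
that $\h$ acts irreducibly on $\R^n$. Thus $n_0=0$ and $Q=k^2n$. For $a>0$,
the map $x_j\mapsto a^{j-1}x_j$ fixes $\W$ and carries $Z_A$ to $Z_{aA}$. It
is therefore an isometry from $d_\cK$ to $d_{a\cK}$, and
\begin{equation}\label{eq:scale}
\Leb(\cB(a\cK))=a^{nk(k-1)/2}\Leb(\cB(\cK)).
\end{equation}

We will use the constant
\[
\Lambda(\cK)=\max\{|A(v)v|:A\in\cK,\ |v|=1\}.
\]
Along a trajectory of \eqref{eq:limit} from $0$, the functions $\rho=|x_1|$
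and $\sigma=\|A\|$ satisfy
\begin{equation}\label{eq:radial}
\dot\rho^2+\sigma^2\le1,\qquad
|x_2(1)|\le\frac{\Lambda(\cK)}2\int_0^1\rho^2\sigma\,ds .
\end{equation}
Conversely, let $\rho,\sigma\ge0$ satisfy the first inequality, with
$\rho(0)=0$. Then the second becomes an equality for $x_1=\rho v_0$ and
$A=\sigma A_0$, where $(A_0,v_0)$ attains $\Lambda(\cK)$. It follows that the
maximum of $|x_2|$ on $\cB(\cK)$ is a universal positive multiple of
$\Lambda(\cK)$. In particular, $\cB(\cK)$ determines $\Lambda(\cK)$.

By Cartan's construction, an $\h$-invariant algebraic curvature tensor with
values in $\h$ is the curvature tensor of a symmetric space. That space is
Einstein because $\h$ is irreducible, and a Ricci-flat symmetric space is
flat \cite[Chs.~7, 10]{Besse}. Such a tensor is therefore determined by its
scalar curvature. The scalar curvature of $\bar\cR$ is
\[
\kappa=\frac1{\vol(M)}\int_M\scal .
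\]
If $\kappa\ne0$, it follows that $\bar\cR=\kappa\cR_\h$, where $\cR_\h$ has
scalar curvature $1$ and depends only on $\h$. Put
\[
\cC_\h=\{\cR_\h(\xi,\cdot):|\xi|\le1\},\quad c(k,\h)=\Leb(\cB(\cC_\h)).
\]
Since $\sum_i\cR_\h(\xi,e_i)e_i=\xi/n$, the set $\cC_\h$ has the spanning
property required of $\cK$. Hence $c(k,\h)>0$.

\begin{theorem}\label{thm:sharp}
Let $M$ be closed, connected and locally irreducible, with mean scalar
curvature $\kappa\ne0$, and let $k\ge2$. Then
\[
\cV_k\ge c(k,\h)\,\vol(M)\,|\kappa|^{nk(k-1)/2}.
\]
Equality holds if and only if $M$ is locally symmetric.
\end{theorem}

\begin{IEEEproof}
The support function of $\bar\cC=|\kappa|\cC_\h$ is
$\ell\mapsto|\ell\circ\bar\cR|$. Lemma~\ref{lem:L2} gives $\bar\cC\subset\cC$,
so $\cB(\bar\cC)\subset\cB(\cC)$. The inequality follows from
Theorem~\ref{thm:volume} and \eqref{eq:scale}. If $M$ is locally symmetric,
then $\cR_u=\bar\cR$ on $P$. Hence $I(u)\in L(u)\bar\cC$ for every horizontal
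curve, so $\cC=\bar\cC$ and equality holds.

Conversely, assume equality. Since $\cB(\bar\cC)$ is closed and $\cB(\cC)$ is
the closure of its interior, the two balls coincide. Thus
$\Lambda(\cC)=\Lambda(\bar\cC)$. The maps $\xi\mapsto\bar\cR(\xi,v)v$ are
symmetric, so this number is the largest absolute value of a sectional
curvature of $\bar\cR$. Call an orthonormal pair $(v,b)$ \emph{extremal} if
its plane attains this value. For such a pair, the form
$\ell(A)=\langle A(v)v,b\rangle$ satisfies
\[
\|\ell\|_*\le\Lambda(\cC)=\Lambda(\bar\cC)\le|\ell\circ\bar\cR| .
\]
By Lemma~\ref{lem:L2}, every element $A=(D_u-\bar\cR)(\xi)$ of $\cP$
satisfies
\begin{equation}\label{eq:extremal}
\langle A(v)v,b\rangle=0\quad\text{for all extremal }(v,b).
\end{equation}

Since $\kappa\ne0$, the manifold is not Ricci-flat. By Berger's theorem
\cite[Ch.~10]{Besse}, either $M$ is locally symmetric, or $\h$ is $\so(n)$,
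$\mathfrak u(m)$ or $\mathfrak{sp}(m)\oplus\mathfrak{sp}(1)$ with $m\ge2$. In
these three cases $\cR_\h$ is a multiple of the curvature tensor of $S^n$,
$\mathbb{CP}^m$ or $\mathbb{HP}^m$. All orthonormal pairs are extremal in the
first case. In the other two, the pairs $(v,\mathbf iv)$ are extremal, where
$\mathbf i$ is the complex structure, or a fixed complex structure in
$\mathfrak{sp}(1)$.

\emph{The quaternionic case.} Here $M$ is Einstein, and $\cR_u$ is the sum of
a constant multiple of the curvature tensor of $\mathbb{HP}^m$ and a
Ricci-flat curvature tensor $\cR'_u$ with values in $\mathfrak{sp}(m)$. This
is Alekseevskii's decomposition; see \cite{Salamon}. Comparing scalar
curvatures, the first summand is $\bar\cR$. The Einstein condition gives
$\nabla^*\cR=0$, so $D=\cR$. By \eqref{eq:extremal}, the tensor $\cR'_u$,
which is K\"ahler with respect to $\mathbf i$, has zero holomorphic sectional
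curvature. Hence it vanishes, and $\cR=\bar\cR$ is parallel.

\emph{The real and complex cases.} We claim that \eqref{eq:extremal} forces
$A=0$. For $\so(n)$ this is \eqref{eq:polar}. For $\mathfrak u(m)$, write the
trilinear form $\langle A(\cdot)\,\cdot,\cdot\rangle$ in a unitary basis. It
is determined by its components $A_{ab\bar c}$. These are symmetric in $a,b$
by \eqref{eq:cyclic}, since $A_{\bar cab}=0$. The part of type $(2,1)$ of the
cubic $\langle A(v)v,\mathbf iv\rangle$ is a nonzero multiple of
$\sum A_{ab\bar c}v^av^b\bar v^c$, and the claim follows.

Thus $D=\bar\cR$. By \eqref{eq:hodge} and its trace,
\begin{equation}\label{eq:exact}
\cR-\bar\cR=\nabla S,\qquad\Ric-\lambda\,\mathrm{id}=\nabla V,
\end{equation}
with $\lambda=\kappa/n\ne0$. Since $\nabla V$ is symmetric, \eqref{eq:solid}
with $U=\R^n$ shows that $V=-\grad f$, where $f=(\scal+|V|^2)/(2\lambda)$. So
$M$ is a gradient Ricci soliton. If $n=2$, we are done by Hamilton's theorem
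that a gradient Ricci soliton on a closed surface has constant curvature
\cite{Ham88}.

Let $n\ge3$. By \eqref{eq:solid}, the tensors $e^{-f}\cR$ and $e^{-f}\Ric$
are divergence-free. Pairing them with \eqref{eq:exact} gives
\begin{equation}\label{eq:orth}
\begin{gathered}
\int_M\langle\cR,\cR-\bar\cR\rangle e^{-f}=0,\\
\int_M\langle\Ric,\Ric-\lambda\,\mathrm{id}\rangle e^{-f}=0 .
\end{gathered}
\end{equation}
On algebraic curvature tensors with values in $\h$, consider the quadratic
form $F(\cR)=|\cR|^2-\beta|\Ric|^2$, with full tensor norms. Take
$\beta=\frac2{n-1}$ in the real case and $\beta=\frac4{m+1}$ in the complex
case. The orthogonal decompositions of Riemannian and K\"ahler curvature
tensors \cite[Chs.~1, 2]{Besse} give, respectively,
\begin{align*}
F(\cR)&=|\mathrm{Weyl}|^2+\Big(\frac4{n-2}-\frac2{n-1}\Big)|\Ric_0|^2,\\
F(\cR)&=|\mathrm{Bochner}|^2+\Big(\frac8{m+2}-\frac4{m+1}\Big)|\Ric_0|^2,
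\end{align*}
where $\Ric_0$ is the trace-free Ricci tensor. Both coefficients are
positive. Hence $F$ is positive semidefinite, and $\bar\cR$ lies in its
kernel. Its polarization therefore satisfies $F(\cR,\cR-\bar\cR)=F(\cR)$, and
\eqref{eq:orth} yields $\int_MF(\cR)e^{-f}=0$. So $M$ is Einstein. It follows
that $\nabla^*\cR=0$, and $\cR=D=\bar\cR$ is parallel.
\end{IEEEproof}

On a surface, $\kappa=4\pi\chi(M)/\vol(M)$ by the Gauss--Bonnet theorem. We
obtain the following characterization.

\begin{corollary}
Let $k\ge2$. Among metrics of a given area on a closed connected surface with
$\chi(M)\ne0$, the minimizers of $\cV_k$ are exactly the metrics of constant
curvature.
\end{corollary}

\section{Rigid Body Metrics}

We now take $M=\SO(3)$ with the left-invariant metric given by an inertia
tensor $\J=\diag(J_1,J_2,J_3)$, where $0<J_1\le J_2\le J_3$. Its volume is
$8\pi^2\sqrt{J_1J_2J_3}$. Since $M$ is orientable and its universal cover
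$S^3$ is not a product, $H=\SO(3)$. In this case the stable curvature body
can be found exactly.

Let $f_i=e_i/\sqrt{J_i}$ be the left-invariant orthonormal frame along the
principal axes. Take cross products in this frame, and write
$\hat X=X\times(\cdot)$. Following Milnor \cite{Milnor}, put
\[
\alpha_i=\frac{J_1+J_2+J_3-2J_i}{2\sqrt{J_1J_2J_3}},\qquad
\alpha=\diag(\alpha_1,\alpha_2,\alpha_3).
\]
Then $[f_1,f_2]=(\alpha_1+\alpha_2)f_3$, and cyclically. Hence
$\nabla_XY=\alpha X\times Y$ for left-invariant fields. For the
left-invariant tensor $\Sigma(Y)=\widehat{\alpha Y}$, we compute
\begin{align*}
(\nabla_X\Sigma)(Y)&=\big(\alpha X\times\alpha Y
-\alpha(\alpha X\times Y)\big)^\wedge,\\
\cR(X,Y)&=(\nabla_X\Sigma)(Y)-\big(\alpha(X\times\alpha Y)\big)^\wedge .
\end{align*}
Now $\alpha(X\times\alpha Y)=\alpha^\#X\times Y$, where
$\alpha^\#=\diag(\alpha_2\alpha_3,\alpha_1\alpha_3,\alpha_1\alpha_2)$. The
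curvature tensor of the unit sphere is
$6\cR_{\so(3)}(X,Y)=-(X\times Y)^\wedge$. Therefore
\begin{equation}\label{eq:rigid}
\cR(X,\cdot)=\nabla_X\Sigma+6\cR_{\so(3)}(\alpha^\#X,\cdot).
\end{equation}

\begin{theorem}\label{thm:rigid}
For the rigid body metric with $J_1\le J_2\le J_3$, we have
$\cC=6\Lambda\,\cC_{\so(3)}$, where
\[
\Lambda=\Lambda(\cC)=\frac{J_3^2-(J_2-J_1)^2}{4J_1J_2J_3}.
\]
For the unweighted metric on $T^{(k)}\SO(3)$, the growth exponent is $3k^2$
and
\[
\cV_k=8\pi^2c(k,\so(3))\sqrt{J_1J_2J_3}\,(6\Lambda)^{3k(k-1)/2}.
\]
The isometry class of the asymptotic cone does not depend on $\J$.
\end{theorem}

\begin{IEEEproof}
We have $\alpha_1\ge\alpha_2\ge|\alpha_3|$, so $\alpha^\#$ has operator norm
$\alpha_1\alpha_2$. This is the stated value of $\Lambda$. By
\eqref{eq:rigid}, every horizontal curve satisfies
\[
I(u)=6\cR_{\so(3)}\Big(\int u^{-1}\alpha^\#\dot q\,ds,\ \cdot\Big)+O(1).
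\]
Hence $\cC\subset6\Lambda\,\cC_{\so(3)}$. The steady rotation $\dot q=f_3$ is
a geodesic, along which $u^{-1}\alpha^\#\dot q$ is a constant vector of
length $\Lambda$. The reverse inclusion follows from the invariance and
convexity of $\cC$. The remaining claims follow from
Theorems~\ref{thm:cone} and \ref{thm:volume} and the $H$-equivariant scaling
used in \eqref{eq:scale}.
\end{IEEEproof}

The constant $\Lambda(\cC)$ also measures the distance from rest to a state
of large acceleration. Let
\[
\varpi=2\int_0^1(1-t^4)^{-1/2}dt
\]
be the lemniscate constant.

\begin{corollary}\label{cor:cube}
Let $M$ be closed and connected with $\h=\so(n)$, and give $T^{(2)}M$ the
unweighted metric. As $|y|\to\infty$,
\[
\dist\big((q,0,0),(q,0,y)\big)\sim
\Big(\frac{6\varpi^2|y|}{\Lambda(\cC)}\Big)^{1/3}.
\]
\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{thm:cone} with $r=|y|^{1/3}$. The group $H$ is transitive
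on spheres. By \eqref{eq:homog} and \eqref{eq:radial}, it therefore suffices
to show that the maximum of $\int_0^1\rho^2\sigma$, subject to
$\dot\rho^2+\sigma^2\le1$ and $\rho(0)=\rho(1)=0$, is $1/(3\varpi^2)$.

Let $C_*$ be the best constant in
$\|\rho\|_{L^4}^2\le C_*\|\dot\rho\|_{L^2}^2$ under these boundary
conditions. By compactness it is attained by a nonnegative function, which
solves $\ddot\rho=-a\rho^3$ for some $a>0$. This function is a multiple of
$\phi(\varpi s)$, where $\ddot\phi=-2\phi^3$, $\phi(0)=0$ and
$\dot\phi(0)=1$. With $e=\|\dot\rho\|_{L^2}^2$, the Cauchy--Schwarz
inequality gives
\[
\int_0^1\rho^2\sigma\,ds\le C_*e\sqrt{1-e},
\]
and the right side is largest at $e=2/3$. We have $\dot\phi^2+\phi^4=1$, and
$\int\dot\phi^2=2\int\phi^4$ on $[0,\varpi]$. So $\phi^4$ has mean $1/3$
there. The pair $\rho=\phi(\varpi s)/\varpi$, $\sigma=\phi(\varpi s)^2$ is
thus admissible and gives equality at every step. Its value is
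$1/(3\varpi^2)$.
\end{IEEEproof}

For the quadrotor inertia tensor $\J=\diag(0.082,\,0.0845,\,0.1377)$ used in
\cite{CG1}, Theorem~\ref{thm:rigid} gives $\Lambda\approx4.97$, while
$\kappa/6\approx2.35$. The coefficient $\cV_2$ is thus about $9.5$ times the
lower bound of Theorem~\ref{thm:sharp}. By Corollary~\ref{cor:cube}, the
state $(q,0,y)$ lies at distance approximately $2.0\,|y|^{1/3}$ from rest
when $|y|$ is large, although the straight segment in the fiber has length
$|y|$.

\end{document}
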